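# The Exact Signal-Space Distance for the Nondispersive Per-Sample Fiber Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adversarial distance between two inputs of the nondispersive per-sample fiber channel is the least noise energy that makes them indistinguishable. Rafie Borujeny and Kschischang described the minimizing noise by necessary conditions in the form of a nonlinear boundary value problem. Here the minimization is solved globally, for all pairs of inputs and for any number of modes with Manakov coupling. The distance is expressed through a min–max, over three real variables, of an elementary function. The minimum is shown to be attained, and all minimizing trajectories are identified. At fixed amplitudes, the distance was observed numerically to be largest half a turn away from the angle at which it is smallest. For nonorthogonal inputs, this is proved to hold exactly when the amplitudes are equal or the power does not exceed a threshold, for which a formula is given. The same formula locates the transition of antipodal signaling.

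## I. Introduction

The design of signal sets for a linear Gaussian channel is guided by the Euclidean distance. In an optical fiber, the Kerr effect converts changes of amplitude into changes of phase, and the Euclidean distance no longer measures how easily two inputs are confused. The simplest model of this interaction is the nondispersive per-sample channel, whose behavior under Gaussian noise has been studied in detail [2]–[5].

Rafie Borujeny and Kschischang [1] proposed a distance for this channel by letting an adversary choose the noise. Their main result [1, Theorem 4] states that minimizing trajectories satisfy a system of Euler–Lagrange equations with an unknown multiplier. It does not assert that a minimizer exists, nor does it tell which solutions are minimizers. The distance is then computed numerically from initial guesses. Two features of these computations are left without proof in [1]: a transition in the distance between antipodal points, and the angle at which the distance is largest.

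The closest other work known to us is that of Terekhov *et al.* [5], who integrate the Euler–Lagrange equation of a single trajectory. The constants of integration are determined implicitly by the end points, and the analysis proceeds by expansion about the noise-free trajectory.

The objective of this paper is to replace the necessary conditions of [1] by conditions that are necessary and sufficient. Two known ideas are used. The first is the integrating factor of [1, Theorem 2], which exhibits the nonlinear phase as a quadratic functional, as in the stochastic analysis of [2]. The second is that complex quadratic programs with two quadratic constraints can have no duality gap; see Beck and Eldar [6]. We observe that fixing one angle puts the distance problem in this class. The duality that we need is proved directly, and the dual function is evaluated in closed form.

Section II gives the model, and Section III reformulates the problem. Section IV contains the main theorem, a local test for global optimality, and bounds. Section V settles the two numerical observations of [1]. Section VI discusses the results, and Section VII concludes the paper. The longer proofs are in the appendices.

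## II. Channel Model

We consider

$$
q'(z)=i\gamma |q(z)|^2q(z)+n(z),\qquad 0\le z\le L, \tag{1}
$$

where $\gamma>0$, $q(z)\in\mathbb C^M$, and $|\cdot|$ is the Euclidean norm. The channel of [1] is the case $M=1$. The case $M=2$ is the dual-polarization Manakov model without dispersion.

Following [1, Section VIII-A], we set $\gamma=L=1$. The distance in physical units is $d(\sqrt{\gamma L}\,x_1,\sqrt{\gamma L}\,x_2)/(\gamma L^2)$. For functions on $[0,1]$ we write $\langle v,w\rangle=\operatorname{Re}\int_0^1v^\dagger w\,dz$ and $\|v\|^2=\langle v,v\rangle$.

A *confusing pair* for the inputs $x_1,x_2$ consists of trajectories $q_1,q_2\in H^1([0,1];\mathbb C^M)$ with $q_j(0)=x_j$ and $q_1(1)=q_2(1)$. Its *efforts* are the noise energies $E_j=\|q_j'-i|q_j|^2q_j\|^2$. The adversarial distance is

$$
d(x_1,x_2)=\inf\max\{E_1,E_2\}, \tag{2}
$$

where the infimum is over confusing pairs. A pair that attains it is *optimal*.

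In [1] the noise is continuous, and the variational problem includes the constraint $E_1=E_2$. The optimal pairs found below are smooth and have equal efforts, so the two formulations have the same value and the same minimizers.

## III. A Quadratic Form of the Distance Problem

Describe the inputs by

$$
r_j=|x_j|,\qquad x_1^\dagger x_2=\rho e^{i\phi},\qquad \phi^*=\frac{r_1^2-r_2^2}{2},\qquad \psi\equiv\phi-\phi^* \pmod{2\pi}, \tag{3}
$$

with $\rho\ge0$ and $0\le\psi<2\pi$. If $\rho=0$, fix any $\phi$. Define

$$
D(\alpha)=\tfrac14\left(r_1^2+r_2^2-2\rho\cos\alpha\right). \tag{4}
$$

For $M=1$ we have $\rho=r_1r_2$. In that case $D(0)$ is the radial distance of [1], and $\phi^*$ is the angle at which it is attained.

For $\alpha\in[-\pi,\pi]$, put $\xi_1=x_1$ and $\xi_2=e^{i(\alpha-\phi)}x_2$, so that $\xi_1^\dagger\xi_2=\rho e^{i\alpha}$. Let $\mathcal U_\alpha$ be the set of $H^1$ pairs $u=(u_1,u_2)$ with $u_j(0)=\xi_j$ and $u_1(1)=u_2(1)$. Define

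$$
\Gamma(u)=\|u_1\|^2-\|u_2\|^2-\phi^*.
$$

**Lemma 1.** *Identify $\alpha=-\pi$ with $\alpha=\pi$. The formulas*

$$
q_1(z)=u_1(z)\,e^{i\int_0^z|u_1|^2},\qquad q_2(z)=e^{i(\phi-\alpha)}u_2(z)\,e^{i\int_0^z|u_2|^2} \tag{5}
$$

*give a bijection between the confusing pairs and the $(\alpha,u)$ with $u\in\mathcal U_\alpha$ and*

$$
\alpha+\Gamma(u)\equiv\psi\pmod{2\pi}. \tag{6}
$$

*The efforts are $E_j=\|u_j'\|^2$.*

*Proof:* Differentiation of (5) gives $|q_j'-i|q_j|^2q_j|=|u_j'|$. Condition (6) says that the two phase factors in (5) agree at $z=1$. Conversely, given a confusing pair, choose $\alpha\equiv\phi-\|q_1\|^2+\|q_2\|^2$ and invert (5) using $|u_j|=|q_j|$. ∎

From now on, $E_j$ denotes $\|u_j'\|^2$ for any $u\in\mathcal U_\alpha$. The *straight pair* in $\mathcal U_\alpha$ moves $\xi_1$ and $\xi_2$ to their midpoint at constant velocity.

**Lemma 2.** *For $u\in\mathcal U_\alpha$, the number $\sigma^2=\frac12(E_1+E_2)-D(\alpha)$ is nonnegative. It vanishes only for the straight pair, which has $E_1=E_2=D(\alpha)$ and $\Gamma=0$. Moreover,*

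$$
|\Gamma(u)|\le2\sigma\sqrt{\frac{D(\pi-\alpha)}3+\frac{D(\alpha)}5}+\frac{4\sigma^2}{\pi^2}. \tag{7}
$$

*If $D(\pi-\alpha)>0$, then for every real $g$ there is a $u\in\mathcal U_\alpha$ with*

$$
\Gamma(u)=g,\qquad E_1=E_2=D(\alpha)+\frac{3g^2}{4D(\pi-\alpha)}. \tag{8}
$$

*Proof:* See Appendix A.

The straight pair with $\alpha\equiv\psi$ satisfies (6), and therefore $D(0)\le d\le D(\psi)$. If $\rho=0$ or $\psi=0$, Lemma 2 shows that $d=D(0)$ and that this pair is the only optimal one. It remains to treat $\rho>0$ and $0<\psi<2\pi$.

## IV. Properties of the Adversarial Distance

### A. Necessary and Sufficient Conditions for the Minimum-Energy Noise

Define

$$
b=k\sin k\cosh h+h\cos k\sinh h,\qquad \Omega=\{(k,h):0<k<\pi,\ h>0,\ b>0\}. \tag{9}
$$

On $\Omega$, let

$$
S(\alpha,k,h)=\frac{(r_1^2+r_2^2)\cos k\cosh h+\left(\frac kh r_2^2-\frac hk r_1^2\right)\sin k\sinh h-2\rho\cos\alpha}{b}, \tag{10}
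$$

$$
W(\alpha,k,h)=\frac{k^2h^2}{k^2+h^2}\Big(\psi+\phi^*-\alpha+S(\alpha,k,h)\Big). \tag{11}
$$

Finally, set

$$
f(\alpha)=\sup_{(k,h)\in\Omega}W(\alpha,k,h),\qquad J_{12}(\psi)=\min_{0\le\alpha\le\min\{\psi,\pi\}}f(\alpha). \tag{12}
$$

The minimum exists because $f$ is lower semicontinuous. Let $J_{21}$ be the same function with $r_1$ and $r_2$ interchanged, which also changes the sign of $\phi^*$. Note that interchanging the inputs replaces $\psi$ by $2\pi-\psi$.

**Theorem 1.** *Let $M\ge1$, $\rho>0$ and $0<\psi<2\pi$.*

*(a) The infimum in (2) is attained, and*

$$
d(x_1,x_2)=\min\{J_{12}(\psi),\,J_{21}(2\pi-\psi)\}. \tag{13}
$$

*(b) For $0\le\alpha<\min\{\psi,\pi\}$, the function $W(\alpha,\cdot,\cdot)$ has exactly one stationary point $(k,h)$ in $\Omega$, and this point is its maximizer. At this point, the functions*

$$
\begin{gathered}
u_1(z)=\frac{\xi_1\sin k(1-z)+\zeta\sin kz}{\sin k},\qquad
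u_2(z)=\frac{\xi_2\sinh h(1-z)+\zeta\sinh hz}{\sinh h},\\
\zeta=\frac{(h\sinh h)\,\xi_1+(k\sin k)\,\xi_2}{b},
\end{gathered}\tag{14}
$$

*define through (5) a confusing pair with $E_1=E_2=f(\alpha)$.*

*(c) A confusing pair is optimal if and only if, possibly after the inputs are interchanged, it is one of the following:*

1. *the pair in (b), for an $\alpha$ with $f(\alpha)=d(x_1,x_2)$;*
2. *the straight pair with $\alpha=\pi$, provided that $\psi=\pi$ and $d(x_1,x_2)=D(\pi)$.*

*In the first case, $\alpha>0$ and*

$$
b=2\rho\sin\alpha. \tag{15}
$$

*Proof:* See Appendices B and C.

The two terms of (13) correspond to the two directions in which the adversary can close the phase gap. Solutions that wind through additional turns are never optimal.

### B. A Local Test for Global Optimality

The minimization over $\alpha$ can often be dispensed with. Call $(\alpha,k,h)$ *admissible* if

- $0<\alpha<\min\{\psi,\pi\}$ and $(k,h)\in\Omega$;
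- the three partial derivatives of $W$ vanish there;
- $W(\alpha,k,h)\le(r_1^2+r_2^2)/4$.

Write $\bar\psi=\min\{\psi,2\pi-\psi\}$.

**Theorem 2.** *Let $\rho>0$ and $0<\psi<2\pi$. There is at most one admissible point. It exists if and only if $J_{12}(\psi)\le(r_1^2+r_2^2)/4$, and then $W=J_{12}(\psi)$ at that point.*

*Suppose in addition that $\rho\ge4$ or $\bar\psi\le\pi/2$. Then at least one ordering of the inputs has an admissible point, and $d$ is the least value of $W$ at such a point. The optimal pairs are exactly the pairs (14) of the admissible points with this value. In particular, there are at most two.*

*Proof:* See Appendix D.

### C. Bounds at High Power

**Corollary 1.** *If $\rho>0$, then*

$$
\frac{\bar\psi^{\,2}}{\Big(\sqrt{2(r_1^2+r_2^2)/3}+5/\sqrt\rho\Big)^2}\le d-D(0)\le\frac{3\bar\psi^{\,2}}{4D(\pi)}. \tag{16}
$$

*In particular, uniformly in $|\phi|\le\pi$,*

$$
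d(x,xe^{i\phi})=\frac{3\phi^2}{4|x|^2}\left(1+O(|x|^{-2})\right)\qquad\text{as }|x|\to\infty.
$$

*Proof:* For the upper bound, use (8) with $\alpha=0$ and $g=\psi$ or $g=\psi-2\pi$.

For the lower bound, take an optimal pair and put $\epsilon=d-D(0)=\rho\sin^2(\alpha/2)+\sigma^2$. Then $|\alpha|\le\pi\sqrt{\epsilon/\rho}$ and $\sigma^2\le\epsilon$. Since $D(\pi)\ge\rho$, the upper bound gives $\epsilon\le(\sqrt3\pi/2)\sqrt{\epsilon/\rho}$. Also $D(\alpha)+D(\pi-\alpha)=(r_1^2+r_2^2)/2$. Hence (6) and (7) give

$$
\bar\psi\le|\alpha|+|\Gamma|\le\sqrt\epsilon\left(\sqrt{2(r_1^2+r_2^2)/3}+\frac{\pi+2\sqrt3/\pi}{\sqrt\rho}\right),
$$

and $\pi+2\sqrt3/\pi<5$. ∎

This supplies the matching lower bound and the constant for the $O(|x|^{-2})$ estimate in the proof of [1, Theorem 7].

## V. The Angle of Largest Distance

Fix $r_1\ge r_2$ and $\rho>0$, and write $\Delta(\psi)$ for the distance as a function of $\psi\in[0,2\pi]$. The approximation in [1, Section VII] relies on the numerical observation that $\Delta$ is largest at $\psi=\pi$. Whether this holds exactly is decided by

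$$
\chi=\sup_{0\le\alpha<\pi}\ \inf_{(k,h)\in\Omega}\frac{(k^{-2}+h^{-2})D(\pi)-\phi^*-S(\alpha,k,h)}{\pi-\alpha}. \tag{17}
$$

Multiplying both inputs by $t>0$ multiplies $\chi$ by $t^2$. Thus $\chi\le1$ is a threshold condition on the power. Let

$$
c=\max_{0<\beta\le\pi}\frac{\sin^2(\beta/2)}{\beta}=0.3623\ldots.
$$

**Theorem 3.** *Let $r_1\ge r_2$ and $\rho>0$.*

*(a) There is a $\psi_c\in(0,2\pi)$ such that $\Delta$ is strictly increasing on $[0,\psi_c]$ and strictly decreasing on $[\psi_c,2\pi]$.*

*(b) $\Delta(\pi)=D(\pi)$ if and only if $\chi\le1$. Furthermore,*

$$
\frac{2c\rho}{\sqrt3}\le\chi\le\sqrt{\frac{\rho(2r_1^2+2r_2^2-\rho)+8c^2\rho^2}{15}}+\frac{4c\rho}{\pi^2}. \tag{18}
$$

*(c) If $r_1=r_2$ or $\chi\le1$, then $\psi_c=\pi$. In every other case, $\psi_c>\pi$.*

*Proof:* See Appendix E.

By (18), the observation fails for all unequal amplitudes with $\rho\ge2.4$. For the fiber used in [1], where $\gamma L=2540\ \mathrm W^{-1}$, the amplitudes $0.05$ and $0.02\ \sqrt{\mathrm W}$ are an example.

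**Corollary 2.** *Let $1/P_c$ be the value of (17) at $r_1=r_2=\rho=1$. Then $1.5<P_c<2.4$, and $d(x,-x)=|x|^2$ if and only if $|x|^2\le P_c$. If $2.4\le|x|^2<\sqrt{45}/2$, then for the inputs $x,-x$ the point $\alpha=\pi$ is a strict local minimizer of $f$ on $[0,\pi]$ that is not a global minimizer.*

*Proof:* See Appendix F.

For the fiber of [1], the threshold amplitude lies between $0.024$ and $0.031\ \sqrt{\mathrm W}$. This accounts for the transition seen there near $0.03$. The last assertion shows that the global minimization in (12) cannot in general be replaced by a local one.

## VI. Discussion

### A. Relation to the Euler–Lagrange System

For $M=1$, the second-order equations of [1, Theorem 4] read $q''=4i|q|^2q'+3|q|^4q$. The substitution (5) turns this into

$$
u''=-2\operatorname{Im}(\bar uu')\,u.
$$

For the functions (14), the coefficient $2\operatorname{Im}(\bar u_ju_j')$ equals $2k^2\rho\sin\alpha/b$ when $j=1$, and $-2h^2\rho\sin\alpha/b$ when $j=2$. These functions therefore solve the equations precisely when (15) holds. The terminal condition of [1] holds with multiplier $\lambda=k^2/(k^2+h^2)$. Straight pairs with $\alpha\in\{0,\pi\}$ solve the system with $\lambda=1/2$.

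Thus the necessary conditions of [1] follow from our classification. They are not sufficient: the straight pair from $x$ and $-x$ to the origin satisfies them for every $x$, but is optimal only when $|x|^2\le P_c$.

### B. Computation With a Guaranteed Error

Lemma 4 below implies that $f(\alpha')\le f(\alpha)+\pi^2(\alpha-\alpha')$ for $0\le\alpha'\le\alpha\le\min\{\psi,\pi\}$. Restricting (12) to multiples of $\varepsilon$ therefore changes $J_{12}$ by at most $\pi^2\varepsilon$, uniformly in the inputs. At each grid point below $\min\{\psi,\pi\}$, one maximizes a smooth function of two variables that has a single stationary point.

### C. Limitations

Formula (13) is a finite-dimensional optimization, not an elementary expression in the inputs. Its derivation requires the noise-free evolution to be a common phase rotation of all components, so it does not cover dispersive fiber. The physical limitations of the per-sample model itself are examined in [7].

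## VII. Conclusions

For the nondispersive per-sample channel, the adversarial distance has been determined for every pair of inputs, together with all minimizing trajectories. The solution gives the exact threshold for antipodal signaling and shows exactly when the largest distance occurs at $\phi^*-\pi$. Whether a comparable reduction exists in the presence of dispersion remains open.

## Appendix A: Proof of Lemma 2

Put $m=(\xi_1+\xi_2)/2$ and $\delta=(\xi_1-\xi_2)/2$. Then $|m|^2=D(\pi-\alpha)$, $|\delta|^2=D(\alpha)$ and $2\operatorname{Re}(m^\dagger\delta)=\phi^*$. Every $u\in\mathcal U_\alpha$ has the form

$$
u_{1,2}=m+s\pm\big((1-z)\delta+a\big),\qquad s(0)=a(0)=a(1)=0,
$$

and the straight pair is $s=a=0$. Expanding the squares gives

$$
\sigma^2=\|s'\|^2+\|a'\|^2,\qquad E_1-E_2=4\langle s',a'-\delta\rangle. \tag{19}
$$

Also $\Gamma=4\langle m,a\rangle+4\langle s,(1-z)\delta\rangle+4\langle s,a\rangle$. After integration by parts,

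$$
\Gamma=4\langle(\tfrac12-z)m,a'\rangle+2\langle(1-z)^2\delta,s'\rangle+4\langle s,a\rangle. \tag{20}
$$

We have $\|\frac12-z\|^2=\frac1{12}$ and $\|(1-z)^2\|^2=\frac15$. Wirtinger's inequalities give $\|s\|\le\frac2\pi\|s'\|$ and $\|a\|\le\frac1\pi\|a'\|$. Now (7) follows from the Cauchy–Schwarz inequality.

For (8), take $s=0$ and $a=3g\,z(1-z)m/(2|m|^2)$. ∎

## Appendix B: Duality at a Fixed Angle

Assume $\rho>0$. For $(k,h)\in\Omega$, write

$$
\lambda=(\lambda_1,\lambda_2)=(k^{-2},h^{-2}),\qquad\Lambda=\lambda_1+\lambda_2>\pi^{-2},\qquad\Sigma=S+\phi^*,
$$

$$
B=\frac{\cot k}k+\frac{\coth h}h=\frac b{kh\sin k\sinh h}>0.
$$

Let $u^\lambda\in\mathcal U_\alpha$ be given by (14), now for arbitrary $(k,h)\in\Omega$ and $|\alpha|\le\pi$.

**Lemma 3.** *For every $u\in\mathcal U_\alpha$,*

$$
\lambda_1E_1+\lambda_2E_2-\Gamma(u)\ge\Sigma, \tag{21}
$$

*with equality if and only if $u=u^\lambda$. Moreover, $\partial\Sigma/\partial\lambda_j=E_j(u^\lambda)$, and the Hessian of $\Sigma$ in $\lambda$ is negative definite.*

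*Proof:* Direct substitution shows that $u=u^\lambda$ satisfies

$$
\lambda_1u_1''=-u_1,\qquad\lambda_2u_2''=u_2,\qquad\lambda_1u_1'(1)+\lambda_2u_2'(1)=0. \tag{22}
$$

It is therefore stationary for the left side of (21). For $v$ with $v_j(0)=0$ and $v_1(1)=v_2(1)=\eta$, replacing $u^\lambda$ by $u^\lambda+v$ increases that side by

$$
Q(v)=\lambda_1\|v_1'\|^2-\|v_1\|^2+\lambda_2\|v_2'\|^2+\|v_2\|^2.
$$

Write $v_1=\eta\sin kz/\sin k+w_1$ and $v_2=\eta\sinh hz/\sinh h+w_2$, where $w_1,w_2$ vanish at both ends. The cross terms vanish on integration by parts, leaving

$$
Q(v)=B|\eta|^2+\big(k^{-2}\|w_1'\|^2-\|w_1\|^2\big)+\big(h^{-2}\|w_2'\|^2+\|w_2\|^2\big).
$$

Since $B>0$ and $k<\pi$, Wirtinger's inequality gives $Q(v)>0$ for $v\ne0$.

By (22), the value at $u^\lambda$ is $\phi^*-\sum_j\lambda_j\operatorname{Re}\big(\xi_j^\dagger u_j'(0)\big)$. This equals $\phi^*+S$, with

$$
S=r_1^2\frac{\cot k}k+r_2^2\frac{\coth h}h-\frac{|p|^2}B,\qquad p=\frac{\xi_1}{k\sin k}+\frac{\xi_2}{h\sinh h}=B\zeta. \tag{23}
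$$

Expanding $|p|^2$ shows that (23) agrees with (10).

The formula for $\partial\Sigma/\partial\lambda_j$ follows from the stationarity of $u^\lambda$. Let $\dot u$ be the derivative of $u^\lambda$ in a direction $\mu\in\mathbb R^2$. Differentiating the weak form of (22) gives $Q(\dot u,v)=-\sum_j\mu_j\langle u_j',v_j'\rangle$, where $Q(\cdot,\cdot)$ is the bilinear form of $Q$. The second derivative of $\Sigma$ in the direction $\mu$ is therefore

$$
2\sum_j\mu_j\langle u_j',\dot u_j'\rangle=-2Q(\dot u).
$$

If $\dot u=0$, differentiating (22) gives $\mu_ju_j''=0$. Since $\xi_j\ne0$, neither $u_j''$ vanishes identically, so $\mu=0$. ∎

For $|\alpha|\le\pi$ and $g\ge0$, define

$$
V(\alpha,g)=\sup_\Omega\frac{g+\Sigma}\Lambda,
$$

so that $f(\alpha)=V(\alpha,\psi-\alpha)$.

**Lemma 4.**

*(a) If $u\in\mathcal U_\alpha$ and $\Gamma(u)\ge g$, then $\max\{E_1,E_2\}\ge V(\alpha,g)$.*

*(b) $V(\alpha,0)=D(\alpha)$. The function $V$ is strictly increasing and $\pi^2$-Lipschitz in $g$. It is even in $\alpha$ and nondecreasing in $|\alpha|$.*

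*(c) For $|\alpha|<\pi$ and $g>0$, the function $(g+\Sigma)/\Lambda$ has exactly one stationary point $\lambda$. This point is its maximizer and depends smoothly on $(\alpha,g)$. The pair $u^\lambda$ has $\Gamma=g$ and $E_1=E_2=V(\alpha,g)$.*

*Proof:* Part (a) follows from (21), which gives

$$
\Lambda\max\{E_1,E_2\}\ge\lambda_1E_1+\lambda_2E_2\ge\Gamma(u)+\Sigma\ge g+\Sigma. \tag{24}
$$

For (b), inserting the straight pair in (21) gives $\Sigma\le\Lambda D(\alpha)$. By (7), $|\Gamma|\le K\sigma+\sigma^2$ for a constant $K$. Hence, for $\lambda_1=\lambda_2=t>1$,

$$
\Sigma\ge2tD(\alpha)+\min_{\sigma\ge0}\big(t\sigma^2-K\sigma\big)=2tD(\alpha)-\frac{K^2}{4t}.
$$

Taking $t$ large shows that $V(\alpha,0)=D(\alpha)$ and that $V(\alpha,g)>D(\alpha)$ for $g>0$. As a supremum of affine functions of $g$ with slopes in $(0,\pi^2)$, $V$ is convex and $\pi^2$-Lipschitz in $g$. It is consequently strictly increasing in $g$. The dependence on $\alpha$ can be read from (10).

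For (c), we first show that the supremum is attained. Take a maximizing sequence. Since $(g+\Sigma)/\Lambda\le D(\alpha)+g/\Lambda$ and $V>D(\alpha)$, the numbers $\Lambda$ stay bounded. Along a subsequence, $k\to\bar k\in(0,\pi]$ and $h\to\bar h\in(0,\infty]$. As $B>0$ and $\coth h/h$ stays bounded, we have $\bar k<\pi$.

The vector $p$ has a limit $\bar p$. It is nonzero because $\xi_1\ne0$ and $\xi_1^\dagger\xi_2$ is not a negative real number. Since $S$ is bounded below along the sequence, (23) forces $B\to\bar B>0$.

Suppose that $\bar h=\infty$, and let $\bar S$ be the limit of $S$. Then $V=\bar k^2(g+\phi^*+\bar S)$. For large $h$ the point $(\bar k,h)$ lies in $\Omega$, and there

$$
S=\bar S+\frac{r_2^2+|\bar p|^2/\bar B^2}{h}+O(h^{-2}),\qquad\Lambda=\bar k^{-2}+h^{-2}.
$$

This gives a value larger than $V$, a contradiction. Hence $(\bar k,\bar h)\in\Omega$ is a maximizer.

Now let $\lambda$ be any stationary point, with value $w$. Lemma 3 gives $E_1(u^\lambda)=E_2(u^\lambda)=w$. Equality in (21) then gives $\Gamma(u^\lambda)=\Lambda w-\Sigma=g$. By (a), $w\ge V$, so $\lambda$ is a maximizer.

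If $\lambda'$ is also a maximizer, then $u^\lambda$ gives equality in (21) for $\lambda'$. Thus $u^\lambda=u^{\lambda'}$, and (22) implies $\lambda=\lambda'$.

Finally, at the stationary point the Hessian of $(g+\Sigma)/\Lambda$ equals that of $\Sigma$ divided by $\Lambda$. It is nonsingular, and the implicit function theorem gives smoothness. ∎

## Appendix C: Proof of Theorem 1

Part (b) is Lemma 4(c) with $g=\psi-\alpha$, combined with Lemma 1.

*Location of the minimizers.* Let $\alpha$ minimize $f$ in (12), and suppose that $f(\alpha)\le D(\pi)$. We claim that

$$
\alpha=\psi=\pi,\qquad\text{or}\qquad0<\alpha<\min\{\psi,\pi\}\ \text{ and (15) holds}. \tag{25}
$$

The case $\alpha=\pi<\psi$ is excluded, since then $f(\alpha)>D(\pi)$ by Lemma 4(b). The case $\alpha=\psi<\pi$ is also excluded. Indeed, $D'(\psi)>0$, so (8) and Lemma 4(a) give, for small $t>0$,

$$
f(\psi-t)\le D(\psi-t)+O(t^2)<D(\psi)=f(\psi).
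$$

On $[0,\min\{\psi,\pi\})$, Lemma 4(c) shows that $f$ is smooth, with

$$
f'(\alpha)=\frac{\partial W}{\partial\alpha}=\frac1\Lambda\left(\frac{2\rho\sin\alpha}b-1\right).
$$

In particular $f'(0)<0$, and (25) follows.

*Achievability.* Let $J$ be the right side of (13). One of $\psi$ and $2\pi-\psi$ is at most $\pi$, so $J\le D(\psi)\le D(\pi)$. Apply (25) to an ordering of the inputs that attains $J$. Either the straight pair with $\alpha=\pi$ or the pair in (b) is then a confusing pair with both efforts equal to $J$.

*Converse.* Take any confusing pair, represent it by $(\alpha,u)$ with $|\alpha|\le\pi$, and put $\mathcal E=\max\{E_1,E_2\}$. By (6), either $\alpha+\Gamma\ge\psi$ or $\alpha+\Gamma\le\psi-2\pi$. Interchanging the inputs replaces $(\alpha,\Gamma,\psi)$ by $(-\alpha,-\Gamma,2\pi-\psi)$. We may therefore assume that $\alpha+\Gamma\ge\psi$.

If $|\alpha|\ge\psi$, then

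$$
\mathcal E\ge D(\alpha)\ge D(\psi)=f(\psi)\ge J.
$$

If moreover $\mathcal E=J$, then $\psi$ minimizes $f$, and (25) gives $\psi=\pi$. By Lemma 2 the pair is straight, and we are in the second case of (c).

If $|\alpha|<\psi$, then $\Gamma\ge\psi-\alpha\ge\psi-|\alpha|$, and Lemma 4 gives

$$
\mathcal E\ge V(\alpha,\psi-|\alpha|)=f(|\alpha|)\ge J.
$$

If moreover $\mathcal E=J$, then $|\alpha|$ minimizes $f$, so $0<|\alpha|<\pi$ by (25). Equality holds throughout (24) at the maximizer $\lambda$ for $g=\psi-|\alpha|$. Hence $u=u^\lambda$ and $\Gamma=\psi-|\alpha|$. The latter forces $\alpha=|\alpha|$, and we are in the first case of (c).

This proves $d=J$ and the necessity in (c). The pairs listed in (c) have both efforts equal to $d$, which proves sufficiency. ∎

## Appendix D: Proof of Theorem 2

Note that $(r_1^2+r_2^2)/4=D(\pi/2)$. Let $(\alpha,k,h)$ be admissible. By Theorem 1(b) and Lemma 4(b),

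$$
D(\alpha)<f(\alpha)=W(\alpha,k,h)\le D(\pi/2),
$$

so $\alpha<\pi/2$.

The function $t\mapsto W(t,k,h)$ has second derivative $2\rho\cos t/(b\Lambda)$. It is thus strictly convex on $[0,\pi/2]$, and it is stationary at $\alpha$. Let $t\ne\alpha$ lie in the interval of (12). If $t\le\pi/2$, then $f(t)\ge W(t,k,h)>f(\alpha)$. If $t>\pi/2$, then $f(t)\ge D(t)>D(\pi/2)\ge f(\alpha)$. Therefore $\alpha$ is the unique minimizer of $f$, and it determines $(k,h)$.

Conversely, if $J_{12}(\psi)\le D(\pi/2)$, then by (25) a minimizer of $f$ yields an admissible point.

If $\bar\psi\le\pi/2$, then $d\le D(\psi)\le D(\pi/2)$. If $\rho\ge4$, then (8) at $\alpha=0$ and the inequality $D(\pi)\ge\rho$ give

$$
d\le D(0)+\frac{3\pi^2}{4\rho}\le D(0)+\frac\rho2=D(\pi/2).
$$

In both cases, the remaining assertions follow from Theorem 1. ∎

## Appendix E: Proof of Theorem 3

*Part (a).* Define $J_{12}$ on $[0,2\pi]$ by (12), so that $J_{12}(0)=D(0)$. Let $\psi'<\psi$, and let $\alpha$ be a minimizer for $\psi$. If $\alpha\le\psi'$, then

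$$
J_{12}(\psi')\le V(\alpha,\psi'-\alpha)<J_{12}(\psi).
$$

If $\alpha>\psi'$, then $J_{12}(\psi')\le D(\psi')<D(\alpha)\le J_{12}(\psi)$. Using a minimizer for $\psi'$ as a candidate for $\psi$ also gives $J_{12}(\psi)\le J_{12}(\psi')+\pi^2(\psi-\psi')$.

Thus $J_{12}$ is continuous and strictly increasing, and so is $J_{21}$. Since $J_{12}(0)=J_{21}(0)$, the two terms of (13) cross at exactly one point $\psi_c\in(0,2\pi)$. This proves (a).

*Comparison of the two orderings.* From (10),

$$
\Sigma_{21}-\Sigma_{12}=(r_1^2-r_2^2)\,\frac{\Lambda-B}B.
$$

The partial fraction expansions of $\cot$ and $\coth$ give

$$
\Lambda-B=\sum_{n\ge1}\left(\frac2{n^2\pi^2-k^2}-\frac2{n^2\pi^2+h^2}\right)>0.
$$

Hence $V_{12}\le V_{21}$ and $J_{12}\le J_{21}$. When $r_1>r_2$, the attainment of the supremum in Lemma 4(c) gives

$$
V_{12}(\alpha,g)<V_{21}(\alpha,g)\qquad(|\alpha|<\pi,\ g>0). \tag{26}
$$

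*Part (b).* We now have $\Delta(\pi)=J_{12}(\pi)$. This equals $D(\pi)$ if and only if $V(\alpha,\pi-\alpha)\ge D(\pi)$ for all $\alpha\in[0,\pi)$.

If this condition holds, evaluating (17) at the maximizers of Lemma 4(c) gives $\chi\le1$. If it fails at some $\alpha$, then throughout $\Omega$

$$
\Lambda D(\pi)-\Sigma\ge\pi-\alpha+\pi^{-2}\big(D(\pi)-V(\alpha,\pi-\alpha)\big),
$$

and so $\chi>1$.

To prove (18), put $\beta=\pi-\alpha$. Then $D(\pi)-D(\alpha)=\rho\sin^2(\beta/2)\le D(\beta)$. By (8) and Lemma 4(a), $V(\alpha,\beta)<D(\pi)$ whenever $3\beta^2<4\rho^2\sin^4(\beta/2)$. Hence $2c\rho/\sqrt3>1$ implies $\chi>1$.

Conversely, if $\chi>1$, Lemma 4(c) provides a $\beta\in(0,\pi]$ and a pair with $\Gamma=\beta$ and $\sigma^2<\rho\sin^2(\beta/2)$. In (7) we have

$$
\frac{D(\beta)}3+\frac{D(\pi-\beta)}5=\frac{2r_1^2+2r_2^2-\rho+2\rho\sin^2(\beta/2)}{15}.
$$

Divide (7) by $\beta$, and use $\sin(\beta/2)\le\beta/2$ and $\sin^2(\beta/2)\le c\beta$. It follows that the right side of (18) exceeds $1$.

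Both implications hold for every scaling of the inputs, and all three members of (18) are homogeneous of degree two. This proves (18).

*Part (c).* By the proof of (a), $\psi_c=\pi$ if $J_{12}(\pi)=J_{21}(\pi)$, and $\psi_c>\pi$ if $J_{12}(\pi)<J_{21}(\pi)$. Equality is immediate when $r_1=r_2$. When $\chi\le1$, it follows from $D(\pi)=J_{12}(\pi)\le J_{21}(\pi)\le D(\pi)$.

Suppose that $r_1>r_2$ and $\chi>1$, so that $J_{12}(\pi)<D(\pi)$. If $J_{21}(\pi)=D(\pi)$, we are done. Otherwise $J_{21}(\pi)$ is attained at some $\alpha<\pi$, and (26) gives $J_{12}(\pi)<J_{21}(\pi)$. ∎

## Appendix F: Proof of Corollary 2

For the inputs $x,-x$ with $|x|=r>0$, we have $\psi=\pi$, $\rho=D(\pi)=r^2$ and $\chi=r^2/P_c$. At $r=1$, the bounds (18) give $0.418<\chi<0.6666$. Theorem 3(b) now proves the first two assertions. It also shows that $\alpha=\pi$ is not a global minimizer when $r^2\ge2.4$.

Suppose that $f(\pi-\beta)\le f(\pi)=r^2$ for a small $\beta>0$, and take the pair of Lemma 4(c). In the notation of Appendix A,

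$$
\sigma\le r\beta/2,\qquad |m|\le r\beta/2,\qquad|\delta|\le r.
$$

Since $E_1=E_2$, (19) gives $\langle s',\delta\rangle=\langle s',a'\rangle=O(\beta^2)$. We may therefore replace $(1-z)^2$ in (20) by $(1-z)^2-\frac13$, with an error $O(\beta^2)$. The latter function has squared norm $4/45$, and the other two terms of (20) are $O(\beta^2)$. Thus

$$
\beta=\Gamma\le\frac{2r^2}{\sqrt{45}}\,\beta+O(\beta^2).
$$

This is impossible for small $\beta$ when $r^2<\sqrt{45}/2$. ∎
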